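# Uninformed Relays Add in Series: Degraded Gaussian Relay Broadcast Chains with an Informed Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a physically degraded Gaussian relay broadcast channel with $K$ destinations, each of which relays for those after it. An additive i.i.d. Gaussian state is known non-causally to the source only. Two situations are treated. 1) When every output is fed back noiselessly to all upstream nodes, we find the capacity region exactly. It equals the region without state. 2) Without feedback, we give an explicit region that is within three bits of the capacity region, summed over all users, for every $K$ and all channel parameters. This region is not of cut-set form: the inverse signal-to-noise ratios of the hops on which the state exceeds the signal add up. We also show that, without feedback, the worst-case total rate loss caused by the state is exactly $\frac12\log_2K$ bits. Feedback, which is useless on this channel without state, recovers all of it.

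## I. Introduction

In a partially cooperative relay broadcast channel (PC-RBC), a source serves two destinations, the first of which also relays for the second [2]. Zaidi and Vandendorpe [1] added a Gaussian state to the degraded Gaussian PC-RBC. They showed that, as in [3], [4], the state costs nothing when both the source and the relay know it. For the case in which only the source knows it, they gave an inner bound based on generalized dirty paper coding (GDPC). They also suggested studying networks of many cooperating nodes, only some of which are informed. This paper asks what uninformed relays cost in such a network.

For one relay, Zaidi, Shamai, Piantanida and Vandendorpe [5] proposed that the source describe to the relay, in advance, the input it should send. They also identified the obstacle to a converse: the relay may learn future states from the source. For two hops without a direct link, Song and Devroye [6] achieved a rate of harmonic-sum form, within half a bit of the state-free capacity. Without state, decode-and-forward (DF) is optimal for the degraded PC-RBC [2] and for degraded chains carrying one message [7], [8]. To our knowledge, the capacity of a chain of uninformed relays has not been determined within a gap independent of its length.

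With feedback (Section II), we show that the state is free although no relay knows it. The scheme is of Schalkwijk–Kailath type [9]. It uses the state pre-subtraction of Merhav and Weissman [10], which was applied to multi-user channels with informed encoders in [11], and the filtering view of feedback codes in [12]. The new point is that the relay signals can be built from differences of successive outputs, in which the state cancels.

Without feedback (Section III), we obtain our main result, the capacity region within three bits. The inner bound combines input description [5], [6] with the backward encoding of distributed decode-forward [13]. The outer bound uses the fact that a strictly causal relay preserves volume, together with Costa's concavity of entropy power [14]. It holds whatever the relays learn about future states. Logarithmic losses are known for quantize-and-forward schemes [15]. Here the logarithmic loss is unavoidable.

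Section IV gives an example and Section V concludes. The lemmas are proved in Section VI.

## II. The Chain with Informed Source and Feedback

The channel is
$$Y_0=S,\qquad Y_k=Y_{k-1}+X_k+Z_k,\qquad k=1,\dots,K. \tag{1}$$
The state $S\sim\mathcal N(0,Q)$ and the noises $Z_k\sim\mathcal N(0,\nu_k)$, $\nu_k>0$, are independent and i.i.d. in time. The source knows $S^n$ and independent uniform messages $W_1,\dots,W_K$ of rates $R_1,\dots,R_K$, and it sends $X_1$. Destination $k$ observes $Y_k$ and decodes $W_k$. If $k<K$, it also sends $X_{k+1,i}$, a function of $Y_k^{i-1}$. The inputs obey $\sum_iX_{k,i}^2\le nP_k$ with $P_k>0$. For $K=2$ this is the channel of [1, Sec. III-B].

*Feedback* means, as in [2], that the source and every destination also see the past outputs of all later destinations. We write $\mathcal C(Q)$ and $\mathcal C_{\rm fb}(Q)$ for the capacity regions without and with feedback, under vanishing average error probability. Every destination can observe or simulate the later ones, so a common message simply shares the rate $R_K$.

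Logarithms are to base 2 and $C(x)=\frac12\log(1+x)$. Put
$$N_k=\sum_{j\le k}\nu_j,\quad A_k=\Big(\sum_{j\le k}\sqrt{P_j}\Big)^2,\quad T_k=\sum_{j\ge k}R_j,\quad d_k=\nu_k(4^{T_k}-1),$$
with $A_0=0$. Thus $T_k$ is the traffic on hop $k$, and $d_k$ is the power that this hop would need in isolation.

Our codes may use common randomness, which can be fixed afterwards. A node falls silent rather than exceed its budget, so it suffices to meet the power constraints with probability tending to one.

### A. The state-free benchmark

**Definition 1.** A vector $v\in\mathbb R_+^K$ is *feasible* if there are $u_{jl}\ge0$, $j\le l$, such that
$$\sum_{l\ge j}u_{jl}^2\le P_j\ \text{ for all }j,\qquad \sum_{j\le l}u_{jl}=\sqrt{v_l}\ \text{ for all }l.$$
It is *strictly feasible* if the inequalities can be made strict. Let $\mathcal C_0$ be the set of rate vectors for which $(d_1,\dots,d_K)$ is feasible.

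Feasibility describes coherent transmission. A *layer* $V_l$ of power $v_l$ is known to the senders of $X_1,\dots,X_l$, and $X_j=\sum_{l\ge j}u_{jl}V_l/\sqrt{v_l}$. Destination $k$ subtracts the layers $l>k$ and obtains
$$Y_k'=S+\sum_{l\le k}(V_l+Z_l). \tag{2}$$

**Lemma 1.**

(a) If $v$ is feasible, $v'\ge0$, and $\sum_{l\le k}v'_l\le\sum_{l\le k}v_l$ for all $k$, then $v'$ is feasible.

(b) Every feasible $v$ satisfies $\sum_{l\le k}v_l\le A_k$.

(c) The vector $v_l=(A_l-A_{l-1})/4$ is feasible.

**Lemma 2.** $\mathcal C_{\rm fb}(Q)\subseteq\mathcal C_0\subseteq\mathcal C(0)$ for every $Q$.

Lemma 2 combines the methods of [2], [7], [8], [16]. It serves only as a tool and is proved for completeness.

### B. Capacity region with feedback

**Theorem 1.** For all $K$ and all channel parameters, $\mathcal C_{\rm fb}(Q)=\mathcal C_0$.

*Proof.* By Lemma 2, only achievability is needed. Delete the destinations with $T_k=0$ and lower the other $T_k$ slightly. We may then assume that the $R_k$ are positive and distinct and that $d$ is strictly feasible. Put $z_k=2^{-R_k}$ and
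$$g_l(z)=\prod_{k\ge l}\frac{1-z/z_k}{1-z_kz}=1+\sum_{t\ge1}g_{l,t}z^t .$$
On the unit circle $|g_l|=2^{T_l}$, so $\sum_{t\ge1}g_{l,t}^2=4^{T_l}-1$. Use the layers
$$V_{l,i}=\sum_{t=1}^{i-1}g_{l,t}Z_{l,i-t}.$$
The senders of $X_1,\dots,X_l$ can compute $V_{l,i}$, because they recover the past values of $Z_l=Y_l-Y_{l-1}-X_l$ recursively from the feedback. Only $l=1$ involves the state, and only the source sends that layer. The layers are independent, with empirical powers tending to $d_l$.

Map $W_k$ to one of $2^{n(R_k-\delta)}$ equally spaced points $\vartheta_k\in\mathbb R/\mathbb Z$. At times $1,\dots,K$ the source adds numbers $a_1,\dots,a_K$ to its input, where
$$\sum_{i\le K}a_iz_k^i=\Big(\vartheta_k-\sum_{i\le n}S_iz_k^i\Big)\bmod 1,\qquad k=1,\dots,K.$$
This Vandermonde system is invertible and its right side lies in $[0,1)^K$. The added energy is therefore bounded, and the power constraints hold with probability tending to one.

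Destination $k$ computes $\sum_{i\le n}z_k^iY'_{k,i}$, where $Y'_k$ now includes the $a_i$. Modulo 1 this equals
$$\vartheta_k+\sum_{l\le k}\sum_{i\le n}z_k^i(V_{l,i}+Z_{l,i}).$$
Extend the noises beyond time $n$. For $l\le k$, the inner sum over all $i\ge1$ equals $g_l(z_k)\sum_iz_k^iZ_{l,i}=0$. The error is thus minus the sum over $i>n$, a Gaussian variable of standard deviation $O(2^{-nR_k})$. Rounding recovers $W_k$ with probability tending to one. ∎

## III. The Chain with Informed Source and No Feedback

### A. Inner and outer bounds

We say that a random vector $F\in\mathbb R^n$ has *power at most* $\phi$ if $\Pr\{\|F\|^2>n(\phi+\delta)\}\to0$ for every $\delta>0$.

**Definition 2.** Given positive $v_k$ and rates $R_k$, let $q_k=v_1+\dots+v_k+N_k$ and
$$\eta_1=\frac{\nu_1}{q_1},\qquad \epsilon_k=4^{R_k}\eta_k,\qquad \eta_{k+1}=\epsilon_k+(1-\epsilon_k)\frac{\nu_{k+1}}{q_{k+1}}. \tag{3}$$
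Let $\xi_k=\eta_kq_k$ and $\phi_k=q_k-\xi_k$.

The next lemma says that the first $m$ hops can act as one hop with power $\phi_m$ and noise $\xi_m$.

**Lemma 3.** Let $(v_1,\dots,v_m)$ be positive and strictly feasible for the first $m$ inputs. Let $0\le R'_k<R_k$ for $k<m$, and suppose $\eta_m<1$. Consider a fixed number $B\ge m$ of blocks of length $n$. For $b=m,\dots,B$, let $F(b)\in\mathbb R^n$ be a function of the state and messages with power at most $\phi_m$. There are codes for the source and destinations $1,\dots,m-1$ such that, as $n\to\infty$:

1. each destination $k<m$ reliably decodes $nR'_k$ message bits in each block $b\ge m$;
2. up to $o(1)$ in total variation, jointly with the state and messages,
$$Y_m(b)=S(b)+F(b)+\Xi(b),\qquad b=m,\dots,B,$$
where $\Xi$ is i.i.d. $\mathcal N(0,\xi_m)$ and independent of the state and messages.

Take $m=K$, let $F(b)$ be a dirty paper codeword [3], and let $B\to\infty$. Since $C(\phi_K/\xi_K)=-\frac12\log\eta_K$, we get
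$$4^{R_K}\eta_K<1\ \Longrightarrow\ R\in\mathcal C(Q)\quad\text{for every }Q. \tag{4}$$
By continuity, (4) holds for all positive feasible $v$ and all $R\ge0$. Induction in (3) gives
$$4^{T_m}\eta_m\le\sum_{k\le m}4^{T_k}\frac{\nu_k}{q_k}. \tag{5}$$

**Lemma 4.** Let $\Omega_m=(\sqrt Q+\sqrt{A_m})^2+N_m$. Every $R\in\mathcal C(Q)$ satisfies
$$\sum_{k\le m}\frac{\nu_k}{A_k}\Big(2^{T_k}\sqrt{Q/\Omega_m}-1\Big)_+^2\le1,\qquad m=1,\dots,K. \tag{6}$$

### B. Capacity region within three bits

Let $\mathcal R^*(Q)$ be the set of $R\ge0$ satisfying
$$\sum_{j\le k}d_j\le A_k\quad\text{for all }k, \tag{7a}$$
$$\sum_{k:\,A_k\le Q}\frac{d_k}{A_k}\le1. \tag{7b}$$
Write $R\ominus\Delta$ for the rate vector whose tail sums are $(T_k-\Delta)_+$. It is obtained from $R$ by lowering rates by at most $\Delta$ bits *in total*.

**Theorem 2.** For all $K$ and all channel parameters,
$$R\in\mathcal C(Q)\ \Longrightarrow\ R\ominus\log3\in\mathcal R^*(Q),$$
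$$R\in\mathcal R^*(Q)\ \Longrightarrow\ R\ominus3\in\mathcal C(Q).$$

*Proof.* Let $R\in\mathcal C(Q)$. Lemmas 2 and 1(b) give (7a) for $R$, and hence for $R\ominus\log3$. Let $m$ be the last index with $A_m\le Q$ and $T_m>\log3$. If there is none, (7b) is trivial for $R\ominus\log3$. By (7a), $8N_m\le A_m\le Q$, so $\Omega_m\le9Q/2$. With $y=2^{T_k}/3\ge1$, the square in the $k$th term of (6) is at least
$$(\sqrt2\,y-1)^2=y^2-1+(y-\sqrt2)^2\ge y^2-1.$$
This proves (7b) for $R\ominus\log3$.

Now let $R\in\mathcal R^*(Q)$, with $T_k$ and $d_k$ computed from $R$. Delete the destinations with $T_k\le3$, and let $K$ denote the number left, which we may assume is positive. The target traffic $T'_k=T_k-3$ satisfies
$$\nu_k4^{T'_k}\le d_k/63. \tag{8}$$
Let $m$ be the first index with $A_m\ge8Q$, or $m=K$ if there is none.

We first bound $\sum_{k\le m}d_k/A_k$. The terms with $A_k\le Q$ contribute at most 1 by (7b). The term $k=m$ contributes at most 1 by (7a). The other indices, if any, form a set $J$ on which $Q<A_k<8Q$, and (7a) gives
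$$\sum_{k\in J}\frac{d_k}{A_k}=\int_Q^\infty\sum_{k\in J,\,A_k\le y}d_k\,\frac{dy}{y^2}\le\int_Q^\infty\min\{y,8Q\}\frac{dy}{y^2}=1+\ln8 .$$
Use the layers of Lemma 1(c) on the first $m$ hops, so that $q_k\ge A_k/4$. For the target rates, (5) and (8) give
$$4^{T'_m}\eta_m\le\frac{4(3+\ln8)}{63}<\frac13. \tag{9}$$
If $m=K$, (4) finishes the proof.

If $m<K$, then $Q\le A_m/8\le q_m/2$. Put $P'=\phi_m-Q$. By (9),
$$P'-\xi_m(4^{T'_m}-1)=q_m-Q-4^{T'_m}\xi_m>\frac{q_m}6\ge\frac{A_m}{24}. \tag{10}$$
Apply Lemma 3 with $F(b)=X'(b)-S(b)$, where $X'(b)$ has power at most $P'$ and depends only on the messages of destinations $m,\dots,K$. Then $Y_m=X'+\Xi$. These destinations therefore form a *state-free* chain whose first hop has power $P'$ and noise $\xi_m$.

In this chain, give the first layer power $P'$ and apply Lemma 1(c) to $X_{m+1},\dots,X_K$. The resulting feasible vector has partial sums $P'+(\sqrt{A_k}-\sqrt{A_m})^2/4$. By (8), (7a) and the Cauchy–Schwarz inequality,
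$$\sum_{m<j\le k}\nu_j(4^{T'_j}-1)\le\frac{A_k}{63}<\frac{A_k}{28}\le\frac{A_m}{24}+\frac{(\sqrt{A_k}-\sqrt{A_m})^2}{4}.$$
Together with (10) and Lemma 1(a), this puts the target rates in the region $\mathcal C_0$ of the state-free chain. We run a code from Lemma 2 on that chain in each block and let $B\to\infty$. The strict inequalities leave room for the perturbations of $v$ and of the rates that Lemma 3 requires. ∎

The intuition for (7b) is as follows. An uninformed relay must be told what to send. To multiply the useful power by a factor $g$, it needs about $\frac12\log g$ bits per symbol. These bits travel in a signal that is noise for all later nodes, so the noise is also multiplied by $g$. The noise-to-signal ratio is never reduced, and hop $k$ adds about $\nu_k/A_k$ to it. The accumulation stops when the chain has enough power to cancel the state.

### C. The price of uninformed relays

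Let $C_K(Q)$ be the capacity without feedback when only destination $K$ has a message.

**Theorem 3.**

(a) Let $\Gamma=\sum_{k\le K}\nu_k/A_k$. Then
$$-\tfrac12\log(1-e^{-4\Gamma})\le\inf_QC_K(Q)\le\limsup_{Q\to\infty}C_K(Q)\le\log(1+\Gamma^{-1/2}).$$

(b) For all channel parameters, $R\in\mathcal C_0$ implies $R\ominus\frac12\log K\in\mathcal C(Q)$. For each $K$, no smaller constant works for all parameters, even with one message.

*Proof.* (a) With one message, (3) and (4) give
$$C_K(Q)\ge-\tfrac12\log\Big(1-\prod_{k\le K}\Big(1-\frac{\nu_k}{q_k}\Big)\Big). \tag{11}$$
For the layers of Lemma 1(c), $1-\nu_k/q_k\ge(1+4\nu_k/A_k)^{-1}\ge e^{-4\nu_k/A_k}$. The upper bound is (6) with $m=K$, since $Q/\Omega_K\to1$.

(b) Let $\Delta>\frac12\log K$, delete the destinations with $T_k\le\Delta$, and take $v=d$. Then $q_k\ge\nu_k4^{T_k}$. For the rates $R\ominus\Delta$, the sum in (5) is at most $K4^{-\Delta}<1$. Apply (4) and let $\Delta\downarrow\frac12\log K$.

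For sharpness take $\nu_k=\tau^k$ and $P_k=P\tau^k$ with $\tau>1$. The vector $v_k=P_k$ is feasible and $d_1\le P_1$ is necessary, so $C_K(0)=C(P)$. Also $A_k\le P\tau^k(1-\tau^{-1/2})^{-2}$, so part (a) gives
$$\limsup_{Q\to\infty}C_K(Q)\le\log\Big(1+\frac{\sqrt{P/K}}{1-\tau^{-1/2}}\Big). \tag{12}$$
As $P,\tau\to\infty$, $C(P)$ minus this bound tends to $\frac12\log K$. ∎

*Remark 1:* By Lemma 2, feedback does not help when $Q=0$. By Theorems 1 and 3, it can gain arbitrarily close to $\frac12\log K$ bits when a state is present. In particular, it can enlarge the capacity region of the channel of [1].

*Remark 2:* For an infinite chain without feedback, Theorem 3(a) shows that $\inf_{K,Q}C_K(Q)>0$ if and only if $\sum_k\nu_k/A_k<\infty$. Without state, Lemmas 1 and 2 give the weaker condition $\sup_kN_k/A_k<\infty$.

*Remark 3:* For $K=2$ and $v=(P_1,P_2)$, the bound (11) exceeds $C(P_1/N_2)$ and does not depend on $Q$. The relay thus remains useful as $Q\to\infty$, contrary to the limit stated in the preprint [18, Cor. 3].

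## IV. Numerical Example

After rescaling, the chain used for (12) is a line of identical hops,
$$\tilde Y_k=\tau^{-1/2}\tilde Y_{k-1}+\tilde X_k+\tilde Z_k,$$
with power $P$ and unit noise. The table gives single-message rates in bits for $P=1000$ and $\tau=100$.

| $K$ | No state, or feedback | Lower bound, any $Q$ | Upper bound (12), $Q\to\infty$ |
|---|---|---|---|
| 2 | 4.98 | 4.48 | 4.70 |
| 10 | 4.98 | 3.32 | 3.60 |
| 100 | 4.98 | 1.69 | 2.18 |
| 1000 | 4.98 | 0.33 | 1.08 |

The lower bound is (11) with $v_k=P_k$ and $\nu_k/q_k\le1/(1+P)$. For comparison, the GDPC rate of [1] for $K=2$ tends to $C(P_1/N_2)\approx1.72$ as $Q\to\infty$.

## V. Concluding Remarks

On a degraded Gaussian chain, uninformed relays cost nothing when outputs are fed back upstream. Without feedback, the hops dominated by the state behave like resistors in series. This law gives the capacity region within three bits, and the worst-case loss is exactly $\frac12\log K$. We have not determined the exact region without feedback, even for $K=2$. Chains in which some of the relays are informed also remain to be studied.

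## VI. Proofs of the Lemmas

### A. Proof of Lemma 1

Set $u_{jl}=0$ for $j>l$.

(a) Any $v_l$ can be lowered by scaling column $l$ of $u$. A fraction $t$ of $v_l$ can also be moved to $v_{l+1}$. To do so, replace $u_{jl}$ by $\sqrt{1-t}\,u_{jl}$ and $u_{j,l+1}$ by $(tu_{jl}^2+u_{j,l+1}^2)^{1/2}$. The powers spent are unchanged. By the triangle inequality, the new column $l+1$ sums to at least $(tv_l+v_{l+1})^{1/2}$. Passing on the surplus for $l=1,2,\dots$ in turn yields $v'$.

(b) Apply the triangle inequality to the rows $(u_{j1},\dots,u_{jk})$, $j\le k$.

(c) Let $I_j=(\sqrt{A_{j-1}},\sqrt{A_j}\,]$, an interval of length $\sqrt{P_j}$. The functions $\psi_x(y)=\sqrt2\,xy^{-3/2}\mathbf 1\{y>x\}$ have unit norm in $L^2(0,\infty)$. Hence $f_j=\int_{I_j}\psi_x\,dx$ has norm at most $\sqrt{P_j}$, and it vanishes on $I_l$ for $l<j$. Also $\sum_jf_j(y)=\sqrt{y/2}$ for $y\le\sqrt{A_K}$. With $u_{jl}=\|f_j\|_{L^2(I_l)}$ we obtain $\sum_lu_{jl}^2\le P_j$ and
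$$\Big(\sum_ju_{jl}\Big)^2\ge\int_{I_l}\frac y2\,dy=\frac{A_l-A_{l-1}}4.$$
Scaling down the columns finishes the proof. ∎

### B. Proof of Lemma 2

*Converse.* Let $\mathcal F_{k,i}$ be generated by $S^n$ and $Y_k^{i-1},\dots,Y_K^{i-1}$. Let $\mathcal F_{0,i}$ be generated by $\mathcal F_{1,i}$ and the messages. These fields decrease in $k$, and $X_{j,i}$ is $\mathcal F_{j-1,i}$-measurable. Put
$$u_{jl}^2=\frac1n\sum_i\mathbb E\big(\mathbb E[X_{j,i}|\mathcal F_{l-1,i}]-\mathbb E[X_{j,i}|\mathcal F_{l,i}]\big)^2 .$$
Increments with different $l$ are orthogonal. Hence $v_l=(\sum_{j\le l}u_{jl})^2$ is feasible, and the triangle inequality gives
$$\frac1n\sum_i\mathbb E\operatorname{Var}(Y_{k,i}|\mathcal F_{k,i})\le v_1+\dots+v_k+N_k. \tag{13}$$

Let $M_j=(W_j,\dots,W_K)$, with $M_{K+1}$ constant, and define $e_{k,j}$ by
$$\tfrac12\log(2\pi e\,e_{k,j})=\frac1n\sum_ih(Y_{k,i}|\mathcal F_{k,i},M_j).$$
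Given $\mathcal F_{k,i}$ and $Y_{k,i}$, the later outputs at time $i$ reveal only fresh noise. Fano's inequality therefore gives $e_{k,j+1}\ge4^{R_j-o(1)}e_{k,j}$ for $j\ge k$.

Clearly $e_{1,1}\ge\nu_1$. For $k\ge2$, condition further on $\mathcal F_{k-1,i}$, which determines $X_{k,i}$. The conditional entropy power inequality and Jensen's inequality then give $e_{k,k}\ge e_{k-1,k}+\nu_k$. By induction,
$$e_{k,K+1}\ge\sum_{l\le k}\nu_l4^{T_l}-o(1).$$
The left side is at most the right side of (13). Thus $\sum_{l\le k}d_l\le\sum_{l\le k}v_l+o(1)$. The feasible set is compact, so Lemma 1(a) shows that $d$ is feasible.

*Achievability for $Q=0$.* Split layer $l$ into independent Gaussian sublayers $(l,j)$, $j\ge l$, of powers
$$v_{lj}=\nu_l4^{R_l+\dots+R_{j-1}}(4^{R_j}-1).$$
These sum to $d_l$. For each $j$ use regular-encoding, sliding-window DF [8]. In the $b$th block of message $j$, sublayer $(l,j)$ carries submessage $b-l+1$, using a fresh codebook. Nest the block lengths so that one block for message $j$ spans a complete DF transmission for message $j+1$.

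At the end of a block of message $j$, destination $k\le j$ knows all sublayers $(l,j')$ with $j'>j$ or $l>k$, and removes them. The remaining sublayers with $j'<j$ and the channel noise form white Gaussian noise of variance $\beta=\sum_{l\le k}\nu_l4^{R_l+\dots+R_{j-1}}$. Decoding over the last $k$ blocks succeeds at every rate below
$$\sum_{l\le k}C\Big(\frac{v_{lj}}{\beta+\sum_{l'<l}v_{l'j}}\Big)=C\Big(\frac1\beta\sum_{l\le k}v_{lj}\Big)=R_j .$$
An arbitrarily small power back-off meets the constraints. ∎

### C. Proof of Lemma 3

We use rejection sampling from Poisson codebooks, in the spirit of [17].

*Selection rule.* Consider a Poisson process of intensity $\mu$ and a target law $\pi$ with density $f=d\pi/d\mu$. Suppose $\pi(f>\gamma)\le\rho$. Keep each point $x$ with probability $\mathbf 1\{f(x)\le\gamma\}f(x)/\gamma$, and choose a kept point uniformly. The kept points form a Poisson process of mass at least $(1-\rho)/\gamma$. When there is one, the chosen point has law $\pi(\cdot\mid f\le\gamma)$. With an arbitrary default otherwise, the output is within
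$$\rho+e^{-(1-\rho)/\gamma} \tag{14}$$
of $\pi$ in total variation.

*Parameters.* Since $1-\eta_{k+1}=(1-\epsilon_k)(1-\nu_{k+1}/q_{k+1})$ and $\eta_k\le\epsilon_k$, we have $0<\epsilon_k<1$ for $k<m$. At level $k<m$ write $q=q_k$, $v=v_{k+1}$, $\epsilon=\epsilon_k$, and
$$s=q+v,\quad \theta=\frac{q+\epsilon v}{s},\quad c=-\tfrac12\log\theta,\quad p=\frac{q\epsilon}{\theta}-\xi_k,\quad\alpha=\frac p{p+\xi_k}.$$
Then
$$C(p/\xi_k)=R_k+c,\qquad\phi_{k+1}=(1-\epsilon)s,\qquad\xi_{k+1}=\epsilon s+\nu_{k+1}. \tag{15}$$
Fix $\delta>0$ with $R'_k+5\delta\le R_k$ for all $k<m$.

*Random codebook generation.* Independently for each block and each $k<m$, generate:

- a Poisson process $\mathcal V$ of intensity $2^{n(c+\delta)}\mathcal N(0,vI)$, which has at most $2^{n(c+2\delta)}$ points with probability tending to one;
- for each of $2^{n(R'_k+c+2\delta)}$ labels $\omega$, a Poisson process $\mathcal U_\omega$ on $\mathbb R^n$ of constant intensity $2^{n\delta}(2\pi ep)^{-n/2}$.

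*Encoding.* Before transmitting, the source processes the blocks in the order $b=B,\dots,1$. If $b\ge m$, it sets $F_m=F(b)$. It then performs two steps for $k=\min\{b,m-1\},\dots,1$.

1. It selects $V_{k+1}\in\mathcal V$ with target law $\mathcal N(\frac vsF_{k+1},v\theta I)$, and sets
$$G_k=V_{k+1}-\frac vsF_{k+1},\qquad D_k=\frac qsF_{k+1}-\frac{q(1-\epsilon)}{s\theta}G_k .$$
If $k=b$, this step is skipped, $D_k=0$, and the layers above $b$ are zero.

2. It forms the label $\omega$ from the message for destination $k$ and the index of $V_{k+1}$ in block $b+1$ (a dummy index if $b=B$). It selects $U_k\in\mathcal U_\omega$ with target law $\mathcal N(\alpha(S+D_k),pI)$, and sets
$$H_k=U_k-\alpha(S+D_k),\qquad F_k=D_k+H_k .$$

Finally $V_1=F_1$. The layers are sent coherently, as in (2). We first assume that a genie gives each relay the layers it must send.

*Powers.* Consider the ideal law, under which each selection has exactly its target law. The $G_k$ and $H_k$ are then independent white Gaussian vectors, independent of the state and messages. If $\|F_{k+1}\|^2/n\to\phi_{k+1}$, direct calculation gives
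$$\tfrac1n\|V_{k+1}\|^2\to v,\qquad\tfrac1n\langle V_{k+1},D_k\rangle\to0,\qquad\tfrac1n\|D_k\|^2\to q-\frac{q\epsilon}\theta .$$
So $\|F_k\|^2/n\to\phi_k$, and $F_k$ is asymptotically orthogonal to $V_{k+1}$. Each lower layer is a multiple of $F_k$ plus independent noise. Hence, when the top vector $F_{\min\{b,m\}}$ has full power, the layers in use are asymptotically orthogonal with powers $v_l$.

Every layer and every input is a multiple of the top vector plus Gaussian noise independent of it. Lowering the power of the top vector therefore cannot raise any power. Thus $V_l$ has power at most $v_l$, and $X_j$ has power at most $\sum_lu_{jl}^2<P_j$.

*Accuracy of the selections.* In steps 1 and 2, respectively, the density $f$ equals
$$2^{-n\delta}\exp\Big(\frac{\|V_{k+1}\|^2}{2v}-\frac{\|G_k\|^2}{2v\theta}\Big)\quad\text{and}\quad2^{-n\delta}\exp\Big(\frac n2-\frac{\|H_k\|^2}{2p}\Big).$$
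Under the ideal law, both are at most $\gamma=2^{-n\delta/2}$ with probability tending to one. Each selection uses a process independent of everything computed before it, and there are at most $2mB$ selections. By (14), the joint law of the state, messages and selected vectors is within $o(1)$ of the ideal law.

*Received signals.* Since $s\theta-q(1-\epsilon)=\epsilon s$, we have $V_{k+1}+D_k=F_{k+1}+\frac\epsilon\theta G_k$. Induction in (2) gives $Y'_k=S+F_k+\Xi_k$ for $k\le\min\{b,m\}$, where
$$\Xi_1=Z_1,\qquad\Xi_{k+1}=\Xi_k+H_k+\frac\epsilon\theta G_k+Z_{k+1}.$$
Under the ideal law $\Xi_k$ is white Gaussian. Its variance is $\xi_k$, because
$$\xi_k+p+\frac{\epsilon^2v}\theta+\nu_{k+1}=\frac{\epsilon(q+\epsilon v)}\theta+\nu_{k+1}=\xi_{k+1}.$$
As $Y_m=Y'_m$, this proves claim 2 for the genie-aided system.

*Decoding.* At the end of block $b\ge k$, destination $k$ looks for the unique label $\omega$ such that $\mathcal U_\omega$ has a point within squared distance $n4^\delta p\xi_k/(p+\xi_k)$ of $\alpha Y'_k$. Under the ideal law,
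$$\alpha Y'_k-U_k=\alpha\Xi_k-(1-\alpha)H_k$$
is white Gaussian with variance $p\xi_k/(p+\xi_k)$. So the true label passes the test with probability tending to one.

Given the true label, the processes with other labels are independent of $Y'_k$. A ball of squared radius $nr$ has volume at most $(2\pi er)^{n/2}$. By (15), the probability that a false label passes is at most
$$2^{n(R'_k+c+2\delta)}\,2^{2n\delta}\,2^{-nC(p/\xi_k)}\le2^{-n\delta}.$$

A destination $j<k$ decodes the same label by adding $V_{j+1},\dots,V_k$ and artificial noise of variance $N_k-N_j$ to $Y'_j$. The result has the same joint law with the source's variables and codebooks as $Y'_k$. Hence destination $j$ learns its message and all layers $l>j$ of the next block. The real and genie-aided systems agree unless one of finitely many events of vanishing probability occurs. This proves both claims. ∎

### D. Proof of Lemma 4

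Assume $Q>0$. All signals below are $n$-vectors. Write $\mathsf N(\cdot\mid\cdot)=4^{h(\cdot\mid\cdot)/n}/(2\pi e)$.

Costa's theorem [14] states that $t\mapsto\mathsf N(X+\sqrt t\,G)$ is concave on $(0,\infty)$ whenever $X$ has finite second moment and $G$ is an independent standard Gaussian vector. This remains true after conditioning on a finite-valued variable that, jointly with $X$, is independent of $G$. Indeed, a weighted geometric mean of positive concave functions is concave.

With $M_k=(W_k,\dots,W_K)$, put
$$r_k=\tfrac1nI(W_k;Y_k|M_{k+1}),\qquad t_k=\sum_{j\ge k}r_j,\qquad\sigma_k=\mathsf N(Y_k|M_k),$$
and let $\sigma'_k=\mathsf N(Y_k|M_{k+1})=4^{r_k}\sigma_k$, with $\sigma'_0=0$. Fano's inequality gives $r_k\ge R_k-o(1)$. For $j\ge k$, the messages, $Y_k$ and $Y_j$ form a Markov chain. Hence $I(M_k;Y_k)\ge nt_k$, and
$$w_k:=4^{t_k}\sigma_k\le\mathsf N(Y_k)\le\Omega_k. \tag{16}$$

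*The relay preserves entropy.* Let $\Theta=Y_{k-1}+X_k$. For $k\ge2$, the map $Y_{k-1}\mapsto\Theta$ adds to each coordinate a function of the earlier coordinates. It is a bijection of $\mathbb R^n$, and it preserves Lebesgue measure by Fubini's theorem. Hence $\mathsf N(\Theta|M_k)=\sigma'_{k-1}$.

For every $k\ge1$, the function $\varphi(t)=\mathsf N(\Theta+\sqrt t\,G\mid M_k)$ is therefore concave with $\varphi(0+)\ge\sigma'_{k-1}$. Without feedback, $Z_k$ is independent of $(\Theta,M_k)$, so $\varphi(\nu_k)=\sigma_k$.

*Added noise restores the entropy of the state.* Let $\tilde Y=Y_k+\sqrt t\,G$. Then
$$h(\tilde Y|M_k)=h(S)+h(\tilde Y|S,M_k)-h(S|\tilde Y,M_k).$$
Each coordinate of $\tilde Y$ contains fresh noise of variance $N_k+t$, so $\mathsf N(\tilde Y|S,M_k)\ge N_k+t$. Also,
$$\mathsf N(S|\tilde Y,M_k)\le\tfrac1n\mathbb E\|\tilde Y-S\|^2\le A_k+N_k+t.$$
Consequently
$$\varphi(\nu_k+t)\ge\frac{Q(N_k+t)}{A_k+N_k+t}\ge\frac{Qt}{A_k+t}.$$

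*Accumulation.* By concavity, for every $t>0$,
$$\frac{\sigma_k-\sigma'_{k-1}}{\nu_k}\ge\frac{\varphi(\nu_k+t)-\varphi(\nu_k)}t\ge\frac Q{A_k+t}-\frac{\sigma_k}t .$$
Take $t=A_k\sqrt{\sigma_k}/(\sqrt Q-\sqrt{\sigma_k})$ if $\sigma_k<Q$, and let $t\to\infty$ otherwise. The right side becomes $(\sqrt Q-\sqrt{\sigma_k})_+^2/A_k$. Multiplying by $\nu_k4^{t_k}$ and setting $w_0=0$ gives
$$w_k-w_{k-1}\ge\frac{\nu_k}{A_k}\big(2^{t_k}\sqrt Q-\sqrt{w_k}\big)_+^2 .$$
Thus $w_k$ is nondecreasing, and (16) gives $w_k\le\Omega_m$ for $k\le m$. Summing over $k\le m$ yields
$$\Omega_m\ge\sum_{k\le m}\frac{\nu_k}{A_k}\big(2^{t_k}\sqrt Q-\sqrt{\Omega_m}\big)_+^2 .$$
Divide by $\Omega_m$ and let $n\to\infty$ to obtain (6). ∎
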